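# Conditioning of the Max-Cut semidefinite program of almost every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for semidefinite programs usually assume nondegeneracy. This property holds for Lebesgue-almost all data, a fact which says nothing about 0–1 data. We prove that, for all but a vanishing fraction of the graphs on $n$ labelled vertices, the Max-Cut semidefinite program has a unique solution, and that this solution is primal and dual nondegenerate. Any perturbation $\Delta C$ of the cost matrix moves the primal solution by at most $n^{9/4}\|\Delta C\|_F$. Its rank is $n^{2/5+o(1)}$, as predicted by the theory of vector spin glasses, and well below the Barvinok–Pataki bound $\sqrt{2n}$. The same results hold for uniformly random $\pm1$ weights. Strict complementarity is neither assumed nor proved.

**Key words.** semidefinite programming – nondegeneracy – condition number – Max-Cut – random graphs

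## 1. Introduction and notation

We ask whether the semidefinite programs (SDP) that come from graphs are well conditioned. Nayakkankuppam and Overton [18] bounded the sensitivity of a solution under nondegeneracy and strict complementarity. These hypotheses hold outside a set of data of measure zero [1]. But graphs themselves form a set of measure zero, and some of them, such as $K_n$ with $n\ge4$, give degenerate programs. We show that almost all graphs give nondegenerate and polynomially conditioned Max-Cut programs, and we determine the exponent of the optimal rank (Theorem 2 and Corollary 1).

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $A\bullet B=\operatorname{tr}AB$. The Max-Cut program [13] is

$$\min\ C\bullet X\quad\text{s.t.}\quad \operatorname{diag}X=\mathbf 1;\quad X\succeq0, \tag{1}$$

and its dual is

$$\max\ \mathbf 1^Ty\quad\text{s.t.}\quad \operatorname{Diag}(y)+Z=C;\quad Z\succeq0. \tag{2}$$

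Both are strictly feasible, so solutions exist and satisfy $ZX=0$. This gives $y=\operatorname{diag}(CX)$, so the dual solution is unique. The conditions of [1] take the following form.

**Definition 1.** A solution is *primal nondegenerate* if no nonzero diagonal $H$ satisfies $HX=0$. It is *dual nondegenerate* if no nonzero $H\in\mathcal S^n$ satisfies $\operatorname{diag}H=0$ and $ZH=0$.

The first condition always holds for (1). The second is the issue.

**Assumption 1.** $C$ is the adjacency matrix of a uniformly random graph on $n$ vertices, or a symmetric matrix with zero diagonal and independent uniform signs above it.

Scaling $C$ or changing its diagonal does not affect the primal solutions. We therefore replace $C$ by

$$K=2I-W+\vartheta ee^T,\qquad e=\mathbf 1/\sqrt n,$$

where $\sqrt n\,W$ is symmetric with independent uniform signs on and above the diagonal. Off the diagonal, $C=\frac12\sqrt n\,K$ with $\vartheta=\sqrt n$ for graphs, and $C=\sqrt n\,K$ with $\vartheta=0$ for signs. From now on $X$ is any primal solution, and the optimal slack is

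$$Z=K+D,\qquad D=\operatorname{Diag}(\delta),$$

with eigenvalues $\omega_1\le\dots\le\omega_n$.

Some more notation is needed. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The rows of $F,U,V,Q$ are the vectors $f_i,u_i,v_i,q_i$. The symbols $O$ and $\lesssim$ hide constants, $\tilde O$ also hides powers of $\log n$, and $c$ is a positive constant that may vary. Throughout, $n$ is large, and *with high probability* means with probability tending to one. We set

$$s=n^{-2/5}\log\log n,\qquad \eta_*=n^{-2/5}(\log n)^{1/3}.$$

Standard concentration, comparison and net arguments may be found in [22].

## 2. A priori estimates

We first quote the random matrix results that we need. Let $G(z)=(zI-W)^{-1}$, and let $m(z)=(z-\sqrt{z^2-4})/2$, so that $1/m=z-m$.

**Theorem 1 ([6], [12]).** *There is $c_1\in(0,1)$ such that, with high probability, the following hold for all $t\in[n^{-9/20},1]$.*

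*(i) $\|W\|\le2+n^{-1/2}$. For $j\ge n^{1/3}$, the $j$ smallest eigenvalues of $2I-W$ sum to at least $c_1j(j/n)^{2/3}$.*

*(ii) $\operatorname{tr}G(2+t)^2\lesssim nt^{-1/2}$ and $\log\det((2+t)I-W)\le n/2+nt+n^{o(1)}$.*

*(iii) If $\operatorname{Re}z=2+t$, $|\operatorname{Im}z|\le1$ and $u,v\in\{e_1,\dots,e_n,e\}$, then*

$$|n^{-1}\operatorname{tr}G-m|\le n^{-1+o(1)}t^{-1},\qquad |u^TGv-m\,u^Tv|\le n^{-1/2+o(1)}t^{-1/4}.$$

The last estimate is the isotropic local law outside the spectrum [6]. The others follow by summation from eigenvalue rigidity [12]. We fix $c_0=c_1/10$.

Four preliminary lemmas follow. The first is proved in Appendix B.

**Lemma 1.** *With high probability, every feasible $\hat X$ with $W\bullet\hat X\ge2n-n^{9/10}$ has $\|\hat X\|\le n^{29/30}$.*

**Lemma 2.** *With high probability, $|K\bullet X|=|\sum_i\delta_i|\lesssim ns$ and $|\delta|^2\lesssim ns$.*

*Proof.* We have $K\bullet X=-\sum\delta_i$ and $K\bullet X\ge-\sqrt n$. For the upper bound we construct a feasible point. Put $t=n^{-2/5}$ and

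$$B=G''(2+t)/m''(2+t),$$

noting that $G''=2G^3$ and $m''(2+t)\asymp t^{-3/2}$. The Schur complement formula gives

$$G_{ii}-m=mG_{ii}\,(W_{ii}+w^TG^{(i)}w-m),$$

where $G^{(i)}$ is the resolvent of the $i$th minor and $w$ is the deleted column.

Let $|z-2-t|=t/2$. Given the minor, $w^TG^{(i)}w$ has mean $\operatorname{tr}G^{(i)}/n$ and variance at most $2\|G^{(i)}\|_F^2/n^2$. By interlacing, on the event of Theorem 1 the mean is $m+O(n^{-1/2})$ and the variance is $O(n^{-1}t^{-1/2})$. With expectations restricted to this event, Cauchy's formula gives

$$\mathbb E(B_{ii}-1)^2\lesssim t^3\,t^{-4}\,n^{-1}t^{-1/2}=t.$$

Let $\hat X=TBT$ with $T=\operatorname{Diag}(B_{ii}^{-1/2})$. Writing $T=I+(T-I)$, we get

$$((2+t)I-W)\bullet\hat X\le2G(2+t)^{-1}\bullet B+10\sum_i(1-B_{ii}^{1/2})^2\lesssim nt+\sum_i(B_{ii}-1)^2.$$

The law of $\hat X$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E\,e^T\hat Xe\le1$. Markov's inequality now gives $K\bullet X\le K\bullet\hat X\lesssim ns$ with high probability.

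Write $X=FF^T$. Lemma 1 gives $\|X\|\le n/2$, so $\|ee^TDF\|_F^2=\delta^TX\delta/n\le|\delta|^2/2$. Since $ZF=0$,

$$|\delta|^2\le2\|(I-ee^T)DF\|_F^2\le2\|(2I-W)F\|_F^2\lesssim K\bullet X+O(\sqrt n)\lesssim ns.\qquad\square$$

In particular, $\sum|\delta_i|\lesssim n\sqrt s$.

**Lemma 3.** *With high probability, $\delta_i\ge-n^{-1/300}$ for all $i$.*

*Proof.* Fix $i$, suppose that $\delta_i\le0$, and put $\rho=n^{-1/200}$. Let $X'=F'F'^T$ and $Z'$ solve the program with row and column $i$ deleted, chosen independently of that row. Pad $F'$ with a zero $i$th row.

The matrix $X'+e_ie_i^T$ is feasible for the full program and within $O(\sqrt n)$ of optimal. By Lemmas 1 and 2, both $\|X\|$ and $\|X'\|$ are at most $n^{29/30}$. The minor of $Z$ equals $Z'+\operatorname{Diag}(h)$ for some $h$, and

$$a:=\sum_{j\ne i}h_j=\operatorname{tr}F'^TZF'\ge0.$$

We claim that for all real numbers $\phi_j$,

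$$\Big|\sum_{j\ne i}h_j\phi_j\Big|^2\lesssim a\sum_{j\ne i}(1+|\delta_j|)\phi_j^2. \tag{3}$$

Let $E$ have zero $i$th row and $j$th row $\phi_jf'_j-(I-f'_jf_j'^T)b$, where $((n-1)I-F'^TF')b=F'^T\phi$. Then $E^Te=0$, $|b|\lesssim|\phi|/\sqrt n$ and $\operatorname{tr}E^TZF'=\sum h_j\phi_j$. Also $\operatorname{tr}E^TZE\lesssim\sum(1+|\delta_j|)\phi_j^2$. The Cauchy–Schwarz inequality for $Z\succeq0$ gives (3).

Let $x=Ge_i/G_{ii}$ with $G=G(2+\rho^2)$. By Theorem 1, $(e^Tx)^2$ and all $x_j^2$ with $j\ne i$ are at most $n^{-99/100}$. Hence

$$x^TZx\le1/G_{ii}+\delta_i+O(\rho)=1+\delta_i+O(\rho).$$

The matrix $\hat F=F-xf_i^T$ has zero $i$th row, and $\operatorname{tr}\hat F^TZ\hat F=x^TZx$. Since $Z'\succeq0$,

$$a+\sum_{j\ne i}h_j(x_j^2-2x_jX_{ij})\le x^TZx.$$

Using (3) and $\sum_jX_{ij}^2\le\|X\|$, the sum is $O(\rho\sqrt a)$. Thus $a\le1+\delta_i+O(\rho)$.

Next, $F'^TZx=F'^TZe_i+\sum_{j\ne i}h_jx_jf'_j$. The last sum has norm $O(\rho)$, by (3) with $\phi_j=x_j\,u^Tf'_j$ for unit vectors $u$.

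Given a minor with $\|X'\|\le n^{29/30}$, the norm $|F'^TZe_i|$ is a convex, $n^{-1/60}$-Lipschitz function of the signs in row $i$. Its second moment is at least $1-1/n$. By Talagrand's inequality it exceeds $1-\rho$ with probability at least $1-e^{-n^c}$. Therefore

$$1-O(\rho)\le|F'^TZx|\le(a\,x^TZx)^{1/2}\le1+\delta_i+O(\rho).$$

A union bound over $i$ completes the proof. $\square$

**Definition 2.** A subspace of $\mathbb R^n$ is *spread* if each of its unit vectors $u$ satisfies $\max u_i^2\le n^{-1/400}$, and $\sum_{i\in H}u_i^2\le\log^{-2}n$ whenever $|H|\le n/\log^{10}n$.

**Lemma 4.** *With high probability, every subspace on which $u^TZu\le n^{-1/300}|u|^2$ is spread.*

*Proof.* By Lemma 3, its unit vectors have $u^T(2I-W)u\le2n^{-1/300}$. Hence

$$\sum_{i\in H}u_i^2\le\|G(2+t)_{HH}\|\,(t+2n^{-1/300}).$$

For singletons, take $t=n^{-1/300}$ and use Theorem 1.

For $|H|=\lfloor n/\log^{10}n\rfloor$, take $t=\log^{-3}n$. Then

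$$(G_{HH})^{-1}=(2+t)I-W_{HH}-B^TG^{(H)}B,$$

where $B=W_{H^cH}$ is independent of the resolvent $G^{(H)}$ of the complementary minor. By interlacing, $\|G^{(H)}\|\le2/t$ and $\operatorname{tr}G^{(H)}\le(1+o(1))n$.

The Hoeffding and Hanson–Wright inequalities show that $\|W_{HH}\|\le0.1$ and $\|B^TG^{(H)}B\|\le1.3$ for all $H$. Indeed, each test vector fails with probability $O(e^{-cn/\log^6n})$, and there are $e^{O(n/\log^9n)}$ choices of $H$ and of a net vector. Thus $\|G_{HH}\|\le2$. $\square$

We call $W$ *good* if the conclusions of Theorem 1 and Lemmas 1–4 hold.

## 3. Counting the low eigenspaces of the dual slack

The slack $Z$ depends on all of $W$, so results on eigenvectors of random matrices do not apply to it directly. We show instead that its low eigenvectors, after adding a little noise, avoid any set that is sufficiently unlikely for a Gaussian matrix. The discreteness of the entries is handled by the following local limit estimate, proved in Appendix C.

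**Lemma 5.** *Let $Q\in\mathbb R^{n\times k}$ be fixed, with orthonormal columns and spread range, and let $p_i=|q_i|^2$. Let $(k/n)\log^{22}n\le\epsilon^2\le1$. Let $N$ be an independent centered Gaussian matrix whose covariance operator has spectrum in $[\epsilon^2/2,2\epsilon^2]$. Then the density of $\sqrt n\,WQ+N$ at any $T$ is at most*

$$(2\pi)^{-nk/2}\exp\Big(nk-\sqrt n\operatorname{tr}Q^TT+O\big(n+nk\epsilon^2+k^2\log n+n\textstyle\sum p_i^2\big)\Big).$$

Fix deterministic parameters

$$\eta_*\le\eta\le n^{-1/10},\qquad 1\le k\le n\eta^{3/2},\qquad n^{-10}\le\gamma\le(n\eta\log n)^{-1/2},$$

and put $\epsilon^2=\eta^{3/2}\log^{22}n$ and $\Lambda=n^2\eta^{5/2}$. Note that $\Lambda\ge n(\log n)^{5/6}$.

Suppose that

$$\omega_j>c_0(j/n)^{2/3}\quad\text{for all }j>n\eta^{3/2}. \tag{4}$$

A *frame* is a matrix $V\in\mathbb R^{n\times k}$ with $V^TV=I$ and $ZV=V\Omega$, where $\Omega\preceq\eta I$ is diagonal. Put $R=(Z+\eta I+VV^T)^{-1}$. It commutes with $Z$, and (4) gives

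$$\operatorname{tr}R\lesssim n,\qquad \operatorname{tr}R^2\lesssim n\eta^{-1/2}.$$

Hence all but $O(n/\log n)$ indices satisfy

$$|v_i|^2\le\eta^{3/2}\log n,\qquad R_{ii}\le\log n,\qquad (R^2)_{ii}\le\eta^{-1/2}\log n. \tag{5}$$

An index set $\mathcal I$ is *regular* if its elements satisfy (5) and it omits at most $n/\sqrt{\log n}$ indices.

Given $V$ and $\mathcal I$, we add noise in two ways.

* Round each $\delta_i$, independently and without bias, to a neighbouring point $d_i$ of $\gamma\mathbb Z$ if $i\in\mathcal I$, and of $n^{-10}\mathbb Z$ otherwise. Put $\Gamma=\operatorname{Diag}(d-\delta)$.
* Let $\Xi\in\mathbb R^{n\times k}$ have independent $N(0,\epsilon^2/n)$ entries.

Define

$$U=V-R\Gamma V+R\Xi. \tag{6}$$

Call $d$ *admissible* if $|d|^2+|\sum d_i|\le C_1ns$ and $\min d_i\ge-2n^{-1/300}$, where $C_1$ is a sufficiently large constant. For such $d$, put $\kappa_i=1+2d_i-4\sqrt\eta\,|d_i|$. Let $\mu_d$ be the law of an $n\times k$ matrix with independent rows distributed as $N(0,I/(n\kappa_i))$. Finally, let

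$$\mathcal O=\{U:\|U^TU-I\|\le\sqrt\eta\}.$$

**Proposition 1.** *Let $\mathcal U_d$ be deterministic Borel sets with $\mu_d(\mathcal U_d\cap\mathcal O)\le\varrho$ for every admissible $d$. Consider the event that $W$ is good, (4) holds, and some frame and regular set give $U\in\mathcal U_d$ with probability at least $1/2$ over the noise. This event has probability at most*

$$e^{O(\Lambda)}\,(\sqrt s/\gamma)^n\,\varrho^{\,1-1/\log n}. \tag{7}$$

*Proof.* We show that $U$ nearly solves an eigenvalue equation, that such near solutions occupy a large volume, and that their expected volume is small.

*Step 1.* Put

$$T(U)=(2I+\operatorname{Diag}(d)+\vartheta ee^T)U-U\Omega,\qquad E=T(U)-WU.$$

We claim that, with probability at least $3/4$ over the noise, $d$ is admissible, $U\in\mathcal O$ has spread range, and

$$\|E\|_F^2\le\|\Xi\|_F^2+O(\epsilon^2). \tag{8}$$

Admissibility follows from Lemmas 2 and 3 and Chebyshev's inequality. The estimates below hold in expectation, so Markov's inequality gives them simultaneously. The indices outside $\mathcal I$ contribute negligibly.

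Second moments, the matrix Khintchine inequality and (5) give

$$\|R\Gamma V\|_F\lesssim\gamma(n\eta\log n)^{1/2}\le1,\qquad \|R\Gamma V\|=\tilde O(\gamma\eta^{-1/4}),\qquad \|V^T\Gamma V\|_F=\tilde O(\eta).$$

The usual Gaussian bounds give

$$\|\Xi\|\lesssim\epsilon,\qquad \|R\Xi\|\lesssim\epsilon\eta^{-1/4},\qquad \|R\Xi\|_F^2\lesssim k\epsilon^2\eta^{-1/2},\qquad \|V^T\Xi\|\lesssim\epsilon\sqrt{k/n}.$$

We have $\gamma\le\eta^{3/4}\le\epsilon$ and $V^TR=(\Omega+(1+\eta)I)^{-1}V^T$. It follows that $\|U^TU-I\|=\tilde O(\eta)$. Also $\|ZU\|\lesssim\epsilon$, so the range of $U$ is spread by Lemma 4.

Now write $E=E_1+E_0+\Gamma R\Xi$, where

$$E_1=ZR\Xi-R\Xi\Omega,\qquad E_0=(\eta I+VV^T)R\Gamma V+R\Gamma V\Omega-\Gamma R\Gamma V.$$

Each $(Z-\Omega_{aa}I)R$ is a contraction, so $\|E_1\|_F\le\|\Xi\|_F$. The bounds above give $\|E_0\|_F+\|\Gamma R\Xi\|_F\lesssim\epsilon$.

The cross term $\operatorname{tr}E_1^TE_0$ is centered in $\Xi$ and has variance $O(\epsilon^4/n)$. The cross term $\operatorname{tr}E_1^T\Gamma R\Xi$ is centered in $\Gamma$, and its variance is

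$$O\big(\gamma^2(k\epsilon^2/n)\,\mathbb E\|R\Xi\|_F^2\big)=O(\epsilon^4).$$

This proves (8).

*Step 2.* By Theorem 1 and the Sherman–Morrison formula, the diagonal entries of $(K+\eta I)^{-1}$ are $m(2+\eta)+O(\sqrt s)$. Concavity of $\log\det$ gives

$$\log\det(Z+\eta I)\le\log\det(K+\eta I)+\sum_i\delta_i\big((K+\eta I)^{-1}\big)_{ii}\le n/2+O(n\eta).$$

Adding $VV^T$ costs $O(k\log n)$. Hence $(\det R)^{-k}\le e^{nk/2+O(\Lambda)}$.

Let $\varphi$ be the density of $\Xi$. Given $d$, the matrix $U$ has density $(\det R)^{-k}\varphi(\Xi)$, and (8) says that $\varphi(\Xi)\le e^{O(n)}\varphi(E)$. This remains true if $\Omega$ is rounded to mesh $n^{-10}$ in the definition of $T$. On the event of the proposition, some admissible $d$ gives both $U\in\mathcal U_d$ and the conclusions of Step 1 with conditional probability at least $1/4$. Therefore

$$\frac14\le e^{nk/2+O(\Lambda)}\sum_{d,\Omega}\int\varphi(T(U)-WU)\,dU, \tag{9}$$

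where the integral is over those $U\in\mathcal U_d\cap\mathcal O$ with spread range.

The sum runs over a deterministic set. There are $n^{O(k)}$ choices of $\Omega$. Counting lattice points in a ball, the number of admissible rounded $d$ is at most

$$e^{O(n)}(\sqrt s/\gamma)^n\,n^{O(n/\sqrt{\log n})}\le e^{O(\Lambda)}(\sqrt s/\gamma)^n.$$

*Step 3.* Fix $d,\Omega,U$. Put $M=U^TU$, $Q=UM^{-1/2}$ and $p_i=|q_i|^2$. The expectation of $\varphi(T(U)-WU)$ over $W$ is the density of $WU+\Xi$ at $T(U)$. Moreover,

$$\operatorname{tr}Q^TT(U)M^{-1/2}\ge2k+\sum d_ip_i-O(k\eta).$$

Lemma 5, with $N=\sqrt n\,\Xi M^{-1/2}$, bounds this expectation by

$$(n/2\pi)^{nk/2}(\det M)^{-n/2}\exp\Big(-nk-n\sum d_ip_i+O\big(\Lambda+n\textstyle\sum p_i^2\big)\Big). \tag{10}$$

Put $g_i=\sqrt n\,u_i$. Since $U\in\mathcal O$,

$$-\log\det M\le k-\operatorname{tr}M+O(k\eta),\qquad 2nd_ip_i\ge(\kappa_i-1)|g_i|^2. \tag{11}$$

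Since the range is spread, $\exp(O(n\sum p_i^2))\le e^{O(\Lambda)}Y$, where

$$Y=\exp\Big(n^{-1/500}\sum_i|g_i|^2\,1\{|g_i|^2>n\eta/2\}\Big).$$

Admissibility gives $\prod\kappa_i^{-k/2}\le e^{O(\Lambda)}$.

The terms of order $nk$ now cancel, and $e^{nk/2}$ times (10) is at most $e^{O(\Lambda)}Y$ times the density of $\mu_d$. As $k=o(n\eta)$, the chi-square tail bound gives $\int Y^{\log n}d\mu_d\le2$. Hölder's inequality, followed by Markov's inequality in (9), yields (7). $\square$

## 4. Rank, nondegeneracy and perturbation bounds

### 4.1. The number of small eigenvalues

**Lemma 6.** *With high probability, $\omega_j>c_0(j/n)^{2/3}$ for all $j>n^{2/5}\sqrt{\log n}$. That is, (4) holds with $\eta=\eta_*$.*

*Proof.* Let $W$ be good, let $k$ be the largest index violating the claim, and put $\eta=(k/n)^{2/3}$.

Suppose first that $k>n^{17/20}$. Only $O(ns/\eta^2)=o(k)$ indices have $\delta_i<-c_1\eta/8$. Weyl's inequalities and Theorem 1(i) give $\omega_k\ge c_1(2^{-2/3}-1/8)\eta>c_0\eta$, a contradiction.

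Otherwise $\eta\le n^{-1/10}$, condition (4) holds, and $\Lambda=nk\eta$. Take the $k$ lowest eigenvectors as the frame, with $\gamma=n^{-10}$. Let $P$ be the projector onto the range of $U$, and let $p_i=P_{ii}$. We have $\mathbb E\operatorname{tr}\Xi^TRZR\Xi\lesssim k\epsilon^2$. Thus, with probability at least $1/2$, we have $U\in\mathcal O$ and

$$Z\bullet P\le2\operatorname{tr}U^TZU\le(4c_0+o(1))k\eta.$$

But $K\bullet P\ge c_1k\eta$ by Theorem 1(i). Hence $U$ lies in

$$\mathcal U_d=\Big\{U\in\mathcal O:\ \sum d_ip_i\le-c_1k\eta/2\Big\}.$$

Under $\mu_d$, the vectors $h_i=\sqrt{n\kappa_i}\,u_i$ are standard Gaussian. By (11), membership in $\mathcal U_d$ forces

$$\sum b_i|h_i|^2\ge c_1\Lambda,\qquad b_i=1/\kappa_i-1.$$

Here $\max b_i\lesssim n^{-1/300}$, $\sum b_i^2\lesssim ns$, and $\sum b_i\lesssim n\sqrt{\eta s}=o(n\eta)$.

Take $\lambda=(\log n)^{1/4}$, so that $\lambda s=o(\eta)$. The exponential Markov inequality gives

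$$\log\mu_d(\mathcal U_d)\le-c_1\lambda\Lambda+k\lambda\sum b_i+2k\lambda^2\sum b_i^2\le-c_1\lambda\Lambda/2.$$

Now $\lambda\Lambda\ge n(\log n)^{13/12}$ dominates both $\Lambda$ and $n\log n$. So (7) is at most $e^{-n}$, and we sum over $k$. $\square$

### 4.2. Quadrics through the rows of the low eigenspace

From now on, the columns of $V$ are the eigenvectors of $Z$ with eigenvalue at most $c_0\eta_*$. By Lemma 6, $V$ is a frame for $\eta=\eta_*$, with $k\le n^{2/5}\sqrt{\log n}$ columns.

**Lemma 7.** *Fix $\zeta\in(0,1/30]$. With high probability, every $S\in\mathcal S^k$ with $\|S\|_F=1$ satisfies*

$$|\operatorname{tr}S|\ge n^{1/5-\zeta}\qquad\text{or}\qquad\Big|\operatorname{diag}(VSV^T)-\frac{\operatorname{tr}S}{n}\mathbf 1\Big|\ge n^{-2/3}.$$

*Proof.* We fix $k$ and sum over its values at the end. Here $\Lambda=n(\log n)^{5/6}$. Suppose that $S$ violates both inequalities. Let $\bar S=(S^2)^{1/2}$, so that $\operatorname{tr}\bar S\le\sqrt k$.

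By averaging, all but $O(n/\log n)$ indices satisfy (5) and

$$n|Sv_i|^2\le\log n,\qquad nv_i^T\bar Sv_i\le\sqrt k\log n,\qquad |nv_i^TSv_i-\operatorname{tr}S|\le n^{-1/6}\sqrt{\log n}. \tag{12}$$

Call this set $\mathcal I_0$. By (6), $u_i=v_i-a_i+b_i$, where $a_i=\sum_jR_{ij}\Gamma_{jj}v_j$ and $\sqrt n\,b_i\sim N(0,\epsilon^2(R^2)_{ii}I)$. For a regular $\mathcal I\subseteq\mathcal I_0$, $\gamma\le n^{-1/3}$ and $i,j\in\mathcal I$, we obtain

$$\mathbb E|nv_i^TSb_j|=\tilde O(n^{-1/5}),\qquad \mathbb E\,nb_i^T\bar Sb_i=\tilde O(n^{-1/5}),\qquad \mathbb E\,na_i^T\bar Sa_i=\tilde O(n^{-4/15}). \tag{13}$$

Call a pair $i\ne j$ in $\mathcal I_0$ *large* if $|nv_i^TSv_j|>n^{1/20}$.

*Case 1: there are at least $n/\log n$ disjoint large pairs.* Take $\mathcal I=\mathcal I_0$ and $\gamma=n^{-10}$, so that the $a_i$ are negligible. By (13), with probability at least $1/2$, half of these pairs satisfy $|nu_i^TSu_j|\ge n^{1/20}/2$.

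Let $\mathcal U_d$ be the set of $U$ with this property for some unit $S$ and some $n/(2\log n)$ disjoint pairs. For fixed $S$ and a fixed pair, the probability under $\mu_d$ is at most $e^{-cn^{1/20}}$, and disjoint pairs are independent. There are $e^{O(n)}$ choices of the pairs, and $e^{O(k^2\log n)}$ points in an $n^{-10}$-net for $S$. So $\varrho\le\exp(-cn^{21/20}/\log n)$, and (7) is at most $e^{-n}$.

*Case 2: there are fewer.* Delete the indices of a maximal family of disjoint large pairs. This leaves a regular set $\mathcal I$ containing no large pair. Take $\gamma=n^{-1/3}$. For $i\in\mathcal I$, up to a negligible error,

$$\mathbb E(nv_i^TSa_i)^2\le\gamma^2\sum_{j\in\mathcal I}R_{ij}^2(nv_i^TSv_j)^2=\gamma^2\,\tilde O\big(n^{2/5-2\zeta}+n^{3/10}\big).$$

The first term comes from $j=i$, and the second from $j\ne i$. Together with (12) and (13), this gives

$$\mathbb E|nu_i^TSu_i-\operatorname{tr}S|=\tilde O(n^{-2/15-\zeta}).$$

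Put $t=n^{-2/15-\zeta/2}$. With probability at least $1/2$,

$$|nu_i^TSu_i-\operatorname{tr}S|\le t\quad\text{for all but }2n/\sqrt{\log n}\text{ indices }i. \tag{14}$$

Let $\mathcal U_d$ be the set of $U$ satisfying (14) for some unit $S$ with $|\operatorname{tr}S|\le n^{1/5-\zeta}$.

For admissible $d$, all but $O(n/\log n)$ indices have $|d_i|\le\sqrt{s\log n}$, and hence $|(\kappa_i-1)\operatorname{tr}S|=o(1)$. For such an index and fixed $S$, Lemma 8 (Appendix A) bounds the $\mu_d$-probability of the inequality in (14), even with $2t$ in place of $t$, by $O(t\log n)$. Summing over the exceptional sets and over a net for $S$, we get

$$\varrho\le n^{-(2/15+\zeta/2-o(1))n}.$$

On the other hand, $e^{O(\Lambda)}(\sqrt s/\gamma)^n=n^{(2/15+o(1))n}$. Again (7) is at most $e^{-n}$. $\square$

### 4.3. The main theorem

**Theorem 2.** *Let $C$ satisfy Assumption 1, and fix $\xi>0$. With probability tending to one as $n\to\infty$,*

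*(i) the program (1) has a unique solution $X$, and the primal–dual solution is primal and dual nondegenerate;*

*(ii) $n^{2/5-\xi}\le\operatorname{rank}X\le\dim\ker Z\le n^{2/5}\sqrt{\log n}$;*

*(iii) every feasible $\hat X$ satisfies $\|\hat X-X\|_F^2\le n^{9/4}\,C\bullet(\hat X-X)$.*

*Proof.* Apply Lemma 7 with $\zeta=\min(\xi/2,1/30)$. Since $|\operatorname{tr}S|\le\sqrt n\,|\operatorname{diag}(VSV^T)|$, either alternative implies

$$|\operatorname{diag}(VSV^T)|\ge n^{-2/3}\|S\|_F\qquad(S\in\mathcal S^k). \tag{15}$$

A symmetric $H$ with $ZH=0$ has the form $VSV^T$, so (15) gives dual nondegeneracy. The difference of two solutions is such an $H$ with zero diagonal. This proves (i).

The upper bound in (ii) is Lemma 6. For the lower bound, note that $X=VSV^T$ has constant diagonal. The first alternative of Lemma 7 must therefore hold for $S/\|S\|_F$, and

$$\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2\ge n^{2/5-2\zeta}.$$

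For (iii), put $H=\hat X-X$, $P=VV^T$ and $H'=H-PHP$. Since $(I-P)X=0$ and $\|\hat X\|\le n$,

$$\|H'\|_F^2\le2\|(I-P)\hat X\|_F^2\le2n\,(I-P)\bullet\hat X\le\frac{2n}{c_0\eta_*}\,Z\bullet\hat X.$$

As $\operatorname{diag}H=0$, inequality (15) gives $\|PHP\|_F\le n^{2/3}\|H'\|_F$. Finally, $Z\bullet\hat X=K\bullet H\le2n^{-1/2}\,C\bullet H$. Thus $\|H\|_F^2\lesssim n^{67/30}\,C\bullet H$, and $67/30<9/4$. $\square$

The next corollary bounds the absolute condition number with respect to the cost. It places no restriction on the size of the perturbation.

**Corollary 1.** *On the event of Theorem 2, for every $\Delta C\in\mathcal S^n$, every solution $\tilde X$ of (1) with cost $C+\Delta C$ satisfies*

$$\|\tilde X-X\|_F\le n^{9/4}\|\Delta C\|_F.$$

*Proof.* Optimality of $\tilde X$ gives $C\bullet(\tilde X-X)\le\|\Delta C\|_F\|\tilde X-X\|_F$. Now apply Theorem 2(iii). $\square$

## 5. Concluding remarks

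Chan and Sun [8] showed that primal and dual nondegeneracy together are equivalent to strong regularity. By Theorem 2(i), the solution for almost every graph is therefore also locally Lipschitz in the constraint data. We have not proved strict complementarity, so nonsingularity of the Jacobian used in [18] remains open for these programs. The proof uses the symmetry of the signs, and does not cover edge probabilities other than $1/2$. The exponent $9/4$ has not been optimized.

For continuously distributed costs, uniqueness and strict complementarity are known to be generic; see [1], and Ding and Udell [11] for Max-Cut. De Carli Silva and Tunçel [10] study the failure of strict complementarity for this program, and Hong, Lee and Wei [16] study uniqueness and rank on special graphs and by experiment. Arguments based on sets of measure zero give no information under Assumption 1. For random costs, the optimal value is known to leading order; see Montanari and Sen [17].

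The bound of Barvinok [5] and Pataki [19] provides some solution of rank at most $\sqrt{2n}$. The exponent $2/5$ was predicted, for Gaussian couplings and by nonrigorous methods, by Hastings [15] and by Aspelmeier and Moore [3]. We know of no earlier proof of it. See also the recent preprint [23] on rank and stability in random SDP.

Proposition 1 is a discrete substitute for the Kac–Rice formula, and several of its ingredients have precedents. Backhausz and Szegedy [4] used entropy to show that approximate eigenvectors of random regular graphs are Gaussian. Rudelson and Vershynin [20] excluded structured eigenvectors by counting. Random rounding plays a similar role in the work of Tikhomirov [21], and Guionnet and Husson [14] exploited the Gaussian domination of the Laplace transform of a sign. Here the count must also run over the unknown dual variable, so terms of order $nk$ have to cancel to within $o(n\log n)$.

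## Appendices

### A. A small ball estimate

**Lemma 8.** *Let $h$ be a standard Gaussian vector, let $S$ be symmetric with $\|S\|_F=1$, and let $|a-\operatorname{tr}S|\le1/4$. For $0<t<1/2$,*

$$\mathbb P(|h^TSh-a|\le t)\lesssim t\log(1/t).$$

*Proof.* We may take $S=\operatorname{Diag}(\sigma_j)$, with $\sigma_1$ largest in modulus.

If $\sigma_1^2\le1/2$, then $\sum_{i<j}\sigma_i^2\sigma_j^2\ge1/4$. The characteristic function of $h^TSh$ at $x$ has modulus $\prod(1+4x^2\sigma_j^2)^{-1/4}\le(1+4x^4)^{-1/4}$, and Esseen's inequality gives the claim.

Otherwise let $Y=(a-\sum_{j>1}\sigma_jh_j^2)/\sigma_1$, so that $\mathbb EY\ge1/2$. Given $Y$, the probability is $O(t(|Y|+t)^{-1/2})$. The Carbery–Wright inequality [7] states that $\mathbb P(|Y|\le x\|Y\|_{L^2})\lesssim\sqrt x$ for a quadratic polynomial in Gaussian variables. Hence $\mathbb E(|Y|+t)^{-1/2}\lesssim\log(1/t)$. $\square$

### B. Proof of Lemma 1

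Put $r=\lceil n^{1/7}\rceil$. Let $\mathcal F$ be the set of $F\in\mathbb R^{n\times r}$ with unit rows and $\|F\|^2\ge n^{29/30}/2$, and let $\Phi(W)=\max_{\mathcal F}W\bullet FF^T$.

Suppose that $\hat X$ violates the lemma. Multiply $\hat X^{1/2}$ by an $n\times r$ matrix of independent $N(0,1/r)$ entries. This preserves the objective in mean, with standard deviation $O(n/\sqrt r)$. The quadratic form at the top eigenvector is preserved up to a factor $1+o(1)$. Normalizing the rows then changes the factor by $O(\sqrt{n/r})$ in Frobenius norm. Hence

$$\Phi(W)\ge2n-O(n^{13/14}). \tag{16}$$

We compare this with the Gaussian case. For $B=F^TF$ and $\hat B=\hat F^T\hat F$, expanding the squares gives the identity behind the Araki–Yamagami inequality [2]:

$$2\|FB^{1/2}-\hat F\hat B^{1/2}\|_F^2-\|FF^T-\hat F\hat F^T\|_F^2=\|B-\hat B\|_F^2+2\|F^T\hat F-B^{1/2}\hat B^{1/2}\|_F^2\ge0.$$

Let $W_g$ be a GOE matrix with off-diagonal variance $1/n$. The Sudakov–Fernique inequality gives

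$$\mathbb E\Phi(W_g)\le\frac2{\sqrt n}\,\mathbb E\max_B\sum_i|B^{1/2}g_i|\le2\sqrt n\max_B\mathbb E|B^{1/2}g_1|+O(r\sqrt{n\log n}).$$

Here the $g_i$ are independent standard Gaussian vectors, and the last step uses Gaussian concentration on a net of $n^{O(r^2)}$ matrices $B$.

The variable $Y=|B^{1/2}g_1|^2$ has mean $n$ and variance $2\|B\|_F^2$. For an independent copy $Y'$, equivalence of moments gives

$$\|B\|_F\lesssim\mathbb E|Y-Y'|\lesssim(n\operatorname{Var}\sqrt Y)^{1/2}.$$

Thus $\mathbb E\sqrt Y\le\sqrt n\,(1-c\|B\|_F^2/n^2)$, and $\mathbb E\Phi(W_g)\le2n-cn^{14/15}$.

To pass to signs, replace $\Phi$ by $\beta^{-1}\log\sum_F\exp(\beta W\bullet FF^T)$, summed over an $n^{-2}$-net of $\mathcal F$. The error is $O(nr\log n/\beta)$. Third derivatives in the entries of $W$ are $O(\beta^2)$, so Lindeberg's replacement [9] costs $O(\beta^2\sqrt n)$. With $\beta=n^{3/14}$, both errors are $\tilde O(n^{13/14})$.

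By the bounded differences inequality, $\Phi(W)$ is within $\tilde O(\sqrt n)$ of its mean with high probability. Since $14/15>13/14$, this excludes (16). $\square$

### C. Proof of Lemma 5

*Tilting.* Let $P=QQ^T$. Tilt the law by the factor $\exp(\sqrt n\operatorname{tr}Q^T(\sqrt nWQ+N))$. Since $\cosh a\le e^{a^2/2}$, its mean is at most $\exp(nk+nk\epsilon^2)$. It remains to bound the tilted density.

Under the tilt, $N$ is translated and the signs remain independent. For $i<j$, the sign in position $(i,j)$ has squared mean $\tau_{ij}\le4nP_{ij}^2$. The modulus $\chi_{ij}$ of its characteristic function satisfies $\chi_{ij}(b)^2=1-(1-\tau_{ij})\sin^2b$, so

$$\log\chi_{ij}(b)\le-b^2/2+3\tau_{ij}b^2/2\qquad(|b|\le1). \tag{17}$$

Put $\tau_{ji}=\tau_{ij}$ and $\tau_{ii}=1$, and note that $\sum_i\tau_{ij}\le1+4np_j$. By Fourier inversion it suffices to show that

$$\int e^{-\epsilon^2\|\Theta\|_F^2/4}\prod_{i<j}\chi_{ij}(\theta_i^Tq_j+\theta_j^Tq_i)\,d\Theta\le(2\pi)^{nk/2}e^{O(n+k^2\log n+n\sum p_i^2)}. \tag{18}$$

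*Removing the skew directions.* Put $\rho^2=n/(64\log^{10}n)$. The region $\|\Theta\|_F^2>n\rho^2/\log^{10}n$ contributes at most $1$, by the Gaussian factor.

For any other $\Theta$, choose an index set $L$ and a skew-symmetric $A$ minimizing

$$\rho^2|L|+\sum_{i\notin L}|\theta_i-A^Tq_i|^2.$$

Minimality has three consequences.

* We have $\rho^2|L|\le\|\Theta\|_F^2$, and so $|L|\le n/\log^{10}n$.
* The rows of $\Theta-QA$ outside $L$ have norm at most $\rho$.
* The matrix $\sum_{i\notin L}q_i(\theta_i-A^Tq_i)^T$ is symmetric.

Since the range of $Q$ is spread, we also have $\|A\|_F\le n$. Choose $A_0$ within distance $1$ of $A$ from a fixed net of $n^{O(k^2)}$ skew-symmetric matrices.

Split the integral according to $(L,A_0)$, and bound the Gaussian factor by $e^{-\epsilon^2\rho^2|L|/4}$. Then translate $\Theta$ by $-QA_0$, which leaves the product unchanged. Now $|\theta_i|\le2\rho$ outside $L$, and $|\theta_i|\le3n$ in $L$. The matrix $M=\sum_{i\notin L}q_i\theta_i^T$ has skew part of Frobenius norm at most $1$. With $\alpha_{ij}=\theta_i^Tq_j$, it follows that

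$$\sum_{i,j\notin L}\alpha_{ij}\alpha_{ji}=\operatorname{tr}M^2\ge-1. \tag{19}$$

*Separating the rows.* Put $\ell_{ij}=6\alpha_{ij}^2(\tau_{ij}+1\{|\alpha_{ij}|>1/4\})$. For distinct $i,j\notin L$, the bound $\chi_{ij}\le1$ and (17) give

$$\log\chi_{ij}(\alpha_{ij}+\alpha_{ji})\le-(\alpha_{ij}+\alpha_{ji})^2/2+\ell_{ij}+\ell_{ji}.$$

For $i\notin L$ and $j\in L$, reduce $\alpha_{ji}$ modulo $\pi$ to $\phi\in[-\pi/2,\pi/2]$. Put $\beta_{ij}=\phi$ if $|\phi|\le1/2$ and $\tau_{ij}\le1/12$, and $\beta_{ij}=0$ otherwise. Then

$$\log\chi_{ij}(\alpha_{ij}+\phi)\le-\alpha_{ij}^2/2-\alpha_{ij}\beta_{ij}-\beta_{ij}^2/4+\ell_{ij}.$$

Indeed, the right side is nonnegative if $|\alpha_{ij}|>1/4$ or $\tau_{ij}>1/12$. In the remaining cases, use (17) directly when $|\phi|\le1/2$. When $|\phi|>1/2$, first use $\chi_{ij}(\alpha_{ij}+\phi)\le\chi_{ij}(\alpha_{ij})$.

Fix the rows in $L$. This fixes the vectors $\beta_i=(\beta_{ij})_j$, which are supported on $L$. By (19), with $\ell_{ii}$ absorbing the diagonal terms, the product in (18) is at most a constant times

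$$\prod_{i\notin L}\exp\Big(-|\theta_i|^2/2-\beta_i^TQ\theta_i-|\beta_i|^2/4+\sum_j\ell_{ij}\Big).$$

*Integrating one row.* Since the range of $Q$ is spread, $|Q^T\beta_i|^2\le|\beta_i|^2/4$. Two applications of the Cauchy–Schwarz inequality bound the $i$th integral by $(2\pi)^{k/2}(I_1I_2)^{1/4}$. Here, for standard Gaussian $\theta$ and $x=Q\theta$,

$$I_1=\mathbb E\exp\Big(24\sum_j\tau_{ij}x_j^2\Big),\qquad I_2=\mathbb E\Big[1\{|\theta|\le2\rho\}\exp\Big(24\sum_{|x_j|>1/4}x_j^2\Big)\Big].$$

At most $(1+4np_i)\log n\le n/\log^{10}n$ indices $j$ have $\tau_{ij}>1/\log n$. Hence the quadratic form in $I_1$ has norm $o(1)$, and $I_1\le\exp(O(\sum_j\tau_{ij}p_j))$.

In $I_2$, the set $J=\{j:|x_j|>1/4\}$ has at most $64\rho^2=n/\log^{10}n$ elements. Put $\lambda=\frac14\log^2n$. For a fixed set $J$ of this size, the spread property gives $\mathbb E\exp(\lambda\sum_Jx_j^2)\le\exp(2\lambda\sum_Jp_j)\le e^{|J|}$. Summing over the possible $J$,

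$$I_2\le\sum_{j\ge0}n^je^{\,j-(\lambda-24)j/16}\le2.$$

The rows outside $L$ therefore contribute at most $(2\pi)^{nk/2}e^{O(n+n\sum p_j^2)}$. Each row in $L$ contributes at most $n^{O(k)}e^{-\epsilon^2\rho^2/4}\le1$. Summing over the $2^nn^{O(k^2)}$ pairs $(L,A_0)$ proves (18). $\square$
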